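# Using Lattice Reduction in Decomposition of Farkas Interpolants

Claude

*Autonomous unpublished manuscript*

**Abstract** Model checkers for linear real arithmetic build inductive invariants from Craig interpolants, and they can diverge by producing inequalities with ever larger coefficients. This work shows that nearly the smallest possible coefficients can be found efficiently. Given two inconsistent systems of linear inequalities with $n$ shared variables, we compute in polynomial time an interpolant that is a conjunction of at most $n+1$ inequalities. Its largest integer coefficient is at most $n/2+O(\log n)$ bits longer than that of the best conjunctive interpolant, of any length and from any proof. The procedure yields a variant of IC3 that terminates on every linear transition system that is unsafe or has a quantifier-free safe inductive invariant. We also show that improving the approximation factor is equivalent, up to polynomial losses, to approximating shortest lattice vectors better. Unless P = NP, the polynomial-time guarantee extends neither to comparison with interpolants in disjunctive normal form nor to conjunctive interpolants along paths of unbounded length.

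**Keywords** Model checking · Linear real arithmetic · Craig interpolation · Lattice reduction

## 1 Introduction

Automated proofs of safety rest on inductive invariants. For programs modeled in linear real arithmetic (LRA), algorithms in the style of IC3 [5] assemble an invariant from Craig interpolants. The basic step is to interpolate a *conflict*, a pair $(A,B)$ of systems of linear inequalities with no common solution. The standard answer is the Farkas interpolant, a weighted sum of the inequalities of $A$.

Farkas interpolants can make a model checker diverge on very simple programs [21]. Blicha, Hyvärinen, Kofroň and Sharygina [4] showed that splitting the sum into a conjunction, a *decomposed interpolant*, restores convergence in some of these cases. Their experiments also found cases where it hurts, and they left open how to choose a useful interpolant for a given query.

One criterion for this choice has a direct bearing on convergence. Only finitely many inequalities over given variables have integer coefficients below a given bound. A run that keeps inventing new inequalities must therefore use unbounded coefficients. We call the largest coefficient of a formula its *height*, and we ask for a decomposed interpolant of nearly minimal height. Such an interpolant stays within a finite language whenever any decomposed interpolant can.

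The difficulty is that the simple inequalities need not appear in $A$, in $B$, or among the facets of their projections. We find them by lattice reduction. Our contributions are:

1. A polynomial-time interpolation procedure for conflicts whose output has height within a factor $O(n^{3/2}2^{n/2})$ of the minimum over all conjunctive interpolants (Theorem 1). The factor depends only on the number $n$ of shared variables.
2. The same guarantee for paths with $k$ cut points, in time $L^{O(k)}$ on inputs of length $L$ (Theorem 2).
3. A variant of IC3 that is complete relative to quantifier-free LRA invariants and returns an invariant whose height is within the same factor of the minimum (Theorem 3). Each of its interpolation calls takes polynomial time.
4. Lower bounds for each restriction in items 1 and 2. The factor is tied to the shortest vector problem (Theorem 4). Competing with disjunctive normal forms is NP-hard (Theorem 5). The exponent for paths is optimal up to a constant under the Exponential Time Hypothesis, ETH (Theorem 6).

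Sec. 2 gives an example, Sec. 3 discusses earlier work, and Sec. 4 fixes notation. The main theorem is stated in Sec. 5 and proved in Sec. 6. Sec. 7 treats IC3 and Sec. 8 the lower bounds.

## 2 Motivation

The running example of [4] starts from $x=y=0$ and repeats the assignments $x:=x+y$, $y:=y+1$. An attempt to prove $x\ge0$ leads to the conflicts

$$A=(x=0\wedge y=0),\qquad B_k=(x+ky<-1),\qquad k=2,3,\dots$$

The Farkas interpolants $x+ky\ge0$ never repeat. Decomposition returns $x\ge0\wedge y\ge0$, which is inductive.

This works because the two useful inequalities are already written in $A$. Now replace $A$ by

$$A_k=(kx-y\ge0\ \wedge\ ky-x\ge0).$$

The Farkas interpolant is again $x+ky\ge0$. There are no local variables, so both the algorithm of [4] and quantifier elimination return $A_k$ itself. The dual procedures return $\neg B_k$. All these answers have height $k$.

Yet $x\ge0\wedge y\ge0$ is still an interpolant, because

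$$(k^2-1)\,x=k(kx-y)+(ky-x)$$

and symmetrically for $y$. It is even a decomposition of the same Farkas sum. What singles it out is the arithmetic size of its coefficients. On this whole family, our procedure returns interpolants of height bounded by an absolute constant.

## 3 Related work

Conjunctions of partial Farkas sums were introduced by Cimatti et al. [9], computed by linear algebra in [4], and extended to trees in [2]. Schindler and Jovanović [21] use conflict resolution to guarantee finite convergence on sequences of queries with a fixed $A$. Other work reduces the number of inequalities [1, 22] or rounds coefficients by continued fractions [19]. Rümmer [20] gives a recent survey. To our knowledge, no earlier polynomial-time procedure bounds the coefficients of its interpolant in terms of the optimum.

Jhala and McMillan [15] obtain complete predicate refinement by restricting interpolants to a growing sequence of finite languages. Terauchi and Unno [25] observe that exact search in such a language is hard. They allow the answer to come from a larger language than the one for which success is required. Our procedure has a contract of this kind, and it meets the contract in time polynomial in the *logarithm* of the coefficient bound. Terauchi [24] studies how refinements of nearly minimal size affect convergence. The algorithm of Sec. 7 combines the stratification of [15] with the idea of running IC3 on an implicit predicate abstraction [8]. Unlike [8], it never lists the predicates.

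Our tools come from the geometry of numbers. Alternating cutting planes with lattice-based dimension reduction goes back to Lenstra [18] and to Grötschel, Lovász and Schrijver [14]; see also Jiang [16]. Sec. 6.1 adapts this method to cones. A related relaxation of integer programming, with a finer guarantee and exponential running time, appears in [10]. Driving a cutting-plane method by an approximate oracle follows Carr and Vempala [6]. Frank and Tardos [13] decompose one given vector into short integer vectors, and Dadush and Tiwari [11] use this to shrink the coefficients of branching proofs.

## 4 Preliminaries

*Linear arithmetic.* For $x\in\mathbb R^n$, $n\ge1$, write $\hat x=(1,x)$. An *atom* is an inequality $v\cdot\hat x\rhd0$ with $v\in\mathbb Z^{n+1}$ and $\rhd\in\{\ge,>\}$. Its *height* is $\|v\|_\infty$. The negation of an atom is an atom of the same height.

Formulas are Boolean combinations of atoms. The height of a formula is the maximum of $1$ and the heights of its atoms. A *linear system* is a conjunction of atoms. Numbers are written in binary, and $L$ denotes the input length. Linear programming decides satisfiability of a linear system, and finds a rational model, in polynomial time [23].

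**Lemma 1** *A satisfiable linear system of height at most $H$ in $e-1$ variables has a solution $w/t$ with $(t,w)\in\mathbb Z^e$, $t>0$ and $\|(t,w)\|_\infty\le(eH)^e$.*

*Proof* Homogenize with a variable $t\ge1$ and replace each "$>0$" by "$\ge1$". The resulting polyhedron is non-empty. It therefore has a point determined by a non-singular square subsystem, with the other coordinates zero. Multiply this point by the absolute value of the determinant and apply Cramer's rule. ∎

*Craig interpolation.* An *interpolant* for a conflict $(A,B)$ is a formula over the $n$ shared variables that is implied by $A$ and inconsistent with $B$.

A *path with $k$ cuts* is an inconsistent sequence of linear systems $T_0(x_1),T_1(x_1,x_2),\dots,T_k(x_k)$. Each $x_i$ is a tuple of at most $n$ variables, and each system may also have local variables. A *sequence interpolant* consists of formulas $I_i(x_i)$ such that $T_0\Rightarrow I_1$, $I_i\wedge T_i\Rightarrow I_{i+1}$ for $1\le i<k$, and $I_k\wedge T_k$ is unsatisfiable. A conflict is the case $k=1$.

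Farkas coefficients can be chosen of polynomial length, also in the presence of strict inequalities [23]. Their partial sums form a sequence interpolant of single atoms, of height $2^{\mathrm{poly}(L)}$.

*Lattices.* A positive definite rational matrix $Q$ of order $r$ defines the norm $\|y\|_Q=(y^TQy)^{1/2}$. For a basis $\beta_1,\dots,\beta_r$ of $\mathbb Z^r$, let $\beta_i^*$ be its Gram–Schmidt vectors in this norm. Then $\det Q=\prod_i\|\beta_i^*\|_Q^2$. We call the basis *$\gamma$-reduced* if its Gram–Schmidt coefficients are at most $1/2$ in absolute value and, for every $i$,

$$\|\beta_i^*\|_Q\le\gamma\|y\|_Q\quad\text{for all }y\in\mathbb Z^r\setminus\operatorname{span}(\beta_1,\dots,\beta_{i-1}).\tag{1}$$

The LLL algorithm [17] computes in polynomial time a basis with such Gram–Schmidt coefficients and with $\|\beta_i^*\|_Q^2\le2\|\beta_{i+1}^*\|_Q^2$. If $\beta_l$ is the last basis vector that occurs in $y$, then $\|y\|_Q\ge\|\beta_l^*\|_Q$. Hence this basis is $2^{r/2}$-reduced.

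Given a basis and $p\in\mathbb Q^r$, nearest-plane rounding [3] finds in polynomial time $u\in\mathbb Z^r$ with

$$\|u-p\|_Q^2\le\tfrac14\sum_i\|\beta_i^*\|_Q^2.\tag{2}$$

Throughout the paper we put

$$\gamma_d=2^{\lceil d/2\rceil},\qquad\Gamma_d=64\lceil\sqrt d\,\rceil^3\gamma_d,\qquad\Gamma=\Gamma_{n+1}.$$

## 5 Height of Decomposed Interpolants

**Definition 1** A *decomposed interpolant* is an interpolant that is a conjunction of atoms. We write $h(A,B)$ for the least height of a decomposed interpolant for $(A,B)$.

The minimum covers all decompositions in the sense of [4], for all choices of Farkas coefficients. It also covers the projection of $A$ onto the shared variables, which may have exponentially many conjuncts.

**Theorem 1** *There is a deterministic polynomial-time procedure that, given a conflict $(A,B)$ with $n$ shared variables, returns a decomposed interpolant with at most $n+1$ atoms and height at most $2\Gamma\,h(A,B)$.*

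Note that $\log_2(2\Gamma)=n/2+O(\log n)$. To decompose a prescribed Farkas interpolant $I^F$, one can apply the theorem to $(A,\neg I^F)$. The result then implies $I^F$, as in [4], and has nearly minimal height among the decomposed interpolants that do.

The dual procedure negates the result for $(B,A)$ and gives the same guarantee for disjunctions of atoms. Let $\mathit{Itp}^*$ run both procedures and return the answer of smaller height.

**Corollary 1** *Consider any family of conflicts over the same $n$ shared variables. Suppose that each has an interpolant of height at most $H$ that is a conjunction or a disjunction of atoms. Then $\mathit{Itp}^*$ uses at most $2(4\Gamma H+1)^{n+1}$ distinct atoms on the whole family.*

*Proof* This is the number of atoms of height at most $2\Gamma H$. ∎

Suppose that some portfolio of conjunctive and disjunctive procedures can answer a family of conflicts with finitely many atoms, even with a perfect choice of procedure for each query. By the corollary, so does $\mathit{Itp}^*$. Both sides of the conflicts may vary, as in Sec. 2.

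To prove that a height is nearly minimal, we need evidence that smaller heights are impossible.

**Definition 2** The *$H$-closure* $\operatorname{cl}_H(X)$ of $X\subseteq\mathbb R^n$ is the set of points that satisfy every atom of height at most $H$ that holds on $X$.

Let $X$ be the projection of $A$. Every decomposed interpolant of height at most $H$ holds on $\operatorname{cl}_H(X)$. So a model of $B$ whose shared part lies in $\operatorname{cl}_H(X)$ shows that $h(A,B)>H$.

## 6 Finding Decompositions

The algorithm uses one search procedure at two levels. The outer search looks for a model of $B$ in the $H$-closure. For each proposed model, the inner search looks for a small atom that holds on $A$ and excludes that model.

### 6.1 Short Vectors in a Cone

An *oracle* receives a vector $v\in\mathbb Z^d$. It either accepts $v$ or returns a constraint $g\cdot w\rhd0$, with $g\in\mathbb Q^d$, that fails at $w=v$. We assume nothing else about it.

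Algorithm 1 maintains a lattice $U\mathbb Z^r$ and an ellipsoid $\{y:\|y-z\|_Q\le1\}$ in its coordinates. It uses $D=\lceil\sqrt d\,\rceil$ and $\eta=1/(8D)$. Because the constraints are homogeneous, the origin can be kept in the ellipsoid. A thin ellipsoid then confines all short solutions to one subspace, and no branching is needed.

```
Algorithm 1: Search(d, H)
 1  U ← identity matrix of order d
 2  r ← number of columns of U;  z ← 0;  Q ← UᵀU/(dH²)      // new phase
 3  loop
 4     compute a γ_d-reduced basis β_1,…,β_r of Z^r for Q
 5     if ‖β_i*‖_Q > 2γ_d for some i then
          U ← U·(β_1 … β_{i-1}) for the least such i;  go to 2
 6     u ← nearest-plane rounding of Γ_d·z;  v ← Uu
 7     if |v_j| > Γ_d·H for some j then f ← −sign(v_j)·Uᵀe_j
 8     else if the oracle accepts v then return v
 9     else f ← Uᵀg for the returned constraint;
            if f = 0 then return FAIL
10     scale f by a power of two so that η²/4 < fᵀQ⁻¹f ≤ η²
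11     z ← z + ηQ⁻¹f;  Q ← (Q + ffᵀ)/(1 + 4η⁴)
```

Call $w\in\mathbb Z^d$ a *candidate* if $w=0$, or if $\|w\|_\infty\le H$ and $w$ satisfies all constraints returned so far.

**Lemma 2** *Whenever line 4 is reached, every candidate equals $Uy$ for some $y\in\mathbb Z^r$ with $\|y-z\|_Q\le1$.*

*Proof* At the start of a phase, a candidate $w=Uy$ has $\|y\|_Q^2=\|w\|_2^2/(dH^2)\le1$.

Consider line 5. The columns of $U$ are independent, so the candidate $0$ has coordinates $0$. Thus both $y$ and $0$ lie in the ellipsoid, and $\|y\|_Q\le2$. By Eq. (1), $y$ lies in the span of $\beta_1,\dots,\beta_{i-1}$, and so is an integer combination of them. No candidate is lost.

Now suppose that line 6 is reached, and put $p=u/\Gamma_d$. By Eq. (2),

$$\|p-z\|_Q\le D\gamma_d/\Gamma_d=\eta^2.$$

Every candidate $w=Uy$ satisfies $f\cdot y\ge f\cdot p$. On line 7 this holds because $f\cdot y\ge-H>f\cdot p$, which also shows $f\ne0$. On line 9 it holds because $g\cdot w\ge0\ge g\cdot v$.

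After scaling, let $\sigma^2=f^TQ^{-1}f$ and $s=f\cdot(y-z)$. The Cauchy–Schwarz inequality gives $s\le\eta$ and $s\ge f\cdot(p-z)\ge-\eta^3$. For the updated values $z',Q'$ we have

$$(1+4\eta^4)\,\|y-z'\|_{Q'}^2=\|y-z\|_Q^2+\varphi(s),\qquad\varphi(s)=-2\eta s+\eta^2\sigma^2+(s-\eta\sigma^2)^2.$$

The function $\varphi$ is convex, and

$$\varphi(\eta)=\eta^2\big(-2+\sigma^2+(1-\sigma^2)^2\big)<0,\qquad\varphi(-\eta^3)\le3\eta^4+4\eta^6\le4\eta^4.$$

Hence $\varphi(s)\le4\eta^4$ and $\|y-z'\|_{Q'}\le1$. ∎

**Lemma 3** *Search$(d,H)$ makes $O(d^3(d+\log H))$ queries, each with $\|v\|_\infty\le\Gamma_dH$. If it fails, the returned constraints have no integer solution with $\|w\|_\infty\le H$. Its running time is polynomial in $d$, $\log H$ and the length of the longest oracle answer.*

*Proof* Line 7 enforces the bound on queries. If $f=0$ on line 9, then $g\cdot v=0$, so the violated constraint is strict. No vector $Uy$ satisfies it, and the claim about failure follows from Lemma 2.

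*Number of steps.* Each new phase has smaller $r$, and a phase with $r=0$ ends at its first query. Line 11 multiplies $\det Q$ by $(1+\sigma^2)/(1+4\eta^4)^r$. Since $4d\eta^2\le1/16$, the natural logarithm of this factor is at least

$$\eta^2/8-4d\eta^4\ge\eta^2/16.$$

A phase starts with $\det Q\ge(dH^2)^{-r}$, because $\det(U^TU)$ is a positive integer. Whenever line 6 is reached, $\det Q\le(2\gamma_d)^{2r}$. So each of the at most $d+1$ phases has $O(d^2(d+\log H))$ steps.

*Size of the numbers.* Let $Q_0$ be the first matrix of a phase. Since $ff^T\preceq\sigma^2Q$, after $t$ steps we have $2^{-t}Q_0\preceq Q\preceq2^tQ_0$. Each vector $\beta_j$ kept on line 5 has $\|\beta_j\|_Q^2\le4d\gamma_d^2$. Therefore

$$\|U\beta_j\|_2^2=dH^2\|\beta_j\|_{Q_0}^2\le4d^2H^2\gamma_d^2\,2^t.$$

This bounds the length of $U$ by one polynomial for all phases. The scaling exponents on line 10 are then polynomially bounded. The matrix $Q$ is a sum of $Q_0$ and at most $t$ terms $ff^T$, weighted by powers of $(1+4\eta^4)^{-1}$, so it has polynomial length. So does $z$, which is a sum of $t$ terms $\eta Q^{-1}f$. Finally, line 4 can start from the unit basis each time. ∎

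### 6.2 Decomposing with a Bound on the Height

A *tester* for $X\subseteq\mathbb R^n$ receives an atom. It either *approves* the atom or returns a rational point of $X$ that violates it. The tester is *exact* if it approves only atoms that hold on $X$. Inexact testers will be needed for paths.

```
Algorithm 2: Decompose(X, B, H)
 1  e ← 1 + number of variables of B (shared and local)
 2  H₁ ← max(height of B, ΓH);  J ← ∅
 3  run Search(e, (e·H₁)^e) with this oracle on (t, w):
 4     if t ≤ 0, return the constraint t > 0
 5     if w/t violates an atom of B, return that atom, homogenized
 6     b ← shared part of w/t
 7     if Separate(b) finds an atom, add it to J and return it, homogenized
 8     otherwise accept
 9  if some (t, w) was accepted then return the model w/t
10  delete atoms from J while B ∧ J stays unsatisfiable;  return J

Separate(b)
11  for ▷ in {≥, >}: run Search(n+1, H) with this oracle on v,
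    where α is the atom v·(1,x) ▷ 0:
12     if b satisfies α, return the negation of the constraint (1,b)·w ▷ 0
13     if the tester on α returns a point a, return (1,a)·w ▷ 0
14     otherwise accept
15  return an accepted atom if there is one
```

**Lemma 4** *Given a tester for $X$, a linear system $B$ and an integer $H\ge1$, Decompose returns one of the following:*

*(a) at most $n+1$ approved atoms of height at most $\Gamma H$ whose conjunction is inconsistent with $B$;*

*(b) a model of $B$ whose shared part lies in $\operatorname{cl}_H(X)$.*

*The number of tests and the length of the output are polynomial in $n$, $\log H$ and the length of $B$. The running time is polynomial in these quantities and the length of the tester's answers.*

*Proof* An atom found by Separate is approved, fails at $b$, and has height at most $\Gamma H$. In particular, both oracles return only constraints that the query violates.

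Suppose that an atom $w\cdot\hat x\rhd0$ of height at most $H$ holds on $X$ and fails at $b$. Then $w$ satisfies every constraint returned on lines 12 and 13 in the run for $\rhd$. By Lemma 3 that run cannot fail. So if Separate finds nothing, then $b\in\operatorname{cl}_H(X)$. This gives outcome (b) on line 9.

Otherwise the outer search fails. If $B\wedge J$ were satisfiable, Lemma 1 would give an integer solution of all returned constraints with norm at most $(eH_1)^e$. This contradicts Lemma 3. Hence the projection of $B$ and the atoms of $J$ form a finite family of convex subsets of $\mathbb R^n$ with empty intersection. This remains true after line 10. By Helly's theorem, some $n+1$ or fewer of the remaining sets already have empty intersection. Since no further atom can be deleted, at most $n+1$ atoms remain.

The complexity bounds follow from Lemma 3, because $\log(eH_1)^e$ is polynomial. ∎

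*Proof of Theorem 1* Let $X$ be the projection of $A$. Linear programming on $A\wedge\neg\alpha$ is an exact polynomial-time tester for $X$. Run Decompose for $H=1,2,4,\dots$ until outcome (a) occurs. The result is a decomposed interpolant. Outcome (b) implies $h(A,B)>H$, so the last value of $H$ is below $2h(A,B)$. The Farkas interpolant shows that $\log h(A,B)$ is polynomial in $L$, so the total time is polynomial. ∎

The algorithm reaches $A$ only through the tester. Lemma 4 therefore also applies when $A$ has arbitrary Boolean structure and the tests are calls to an SMT solver. The bound on the number of calls does not depend on the size of $A$.

### 6.3 Paths

**Theorem 2** *Given a path with $k$ cuts, one can compute in time $L^{O(k)}$ a sequence interpolant of conjunctions whose height is at most $2\Gamma$ times the least height of such a sequence.*

*Proof* Fix $H$. Let $X_1$ be the projection of $T_0$, and let $X_{i+1}$ be the image of $\operatorname{cl}_H(X_i)$ under $T_i$. By induction, in every conjunctive sequence of height at most $H$, the formula $I_i$ holds on $\operatorname{cl}_H(X_i)$.

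Linear programming gives an exact tester for $X_1$. To test an atom $\alpha$ for $X_{i+1}$, run Decompose$(X_i,\,T_i\wedge\neg\alpha,\,H)$ with shared variables $x_i$. On outcome (a), approve $\alpha$. On outcome (b), return the $x_{i+1}$-part of the model, which lies in $X_{i+1}$ and violates $\alpha$.

Now run Decompose$(X_k,T_k,H)$. Outcome (b) shows that no conjunctive sequence of height at most $H$ exists. On outcome (a), let $I_i$ be the conjunction of all atoms approved at cut $i$. Each atom approved at cut $i+1$ follows from $T_i$ and atoms approved at cut $i$. So this is a sequence interpolant, and its height is at most $\Gamma H$. Double $H$ as before.

Every call receives a system of length polynomial in $L+\log H$. By Lemma 4, its output length and its number of tests are bounded by a polynomial that does not depend on the level. The recursion has depth $k$, and $\log H$ stays polynomial in $L$. ∎

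## 7 A Relatively Complete IC3

Let $(\mathit{Init},T,\mathit{Err})$ be a transition system over $n$ real variables, given by arbitrary quantifier-free linear formulas. Put

$$\mathit{Post}(F)(x,x')=\mathit{Init}(x')\vee\big(F(x)\wedge T(x,x')\big).$$

Algorithm 3 blocks single states, and its lemmas are negations of decomposed interpolants. The tester for a singleton $\{b\}$ just evaluates the atom at $b$. Atoms are closed under negation, so a point of $\operatorname{cl}_H(\{b\})$ agrees with $b$ on *every formula* of height at most $H$. Outcome (b) thus supplies a state that no invariant of that height can tell apart from $b$.

```
Algorithm 3: IC3 with lemmas of bounded height
 1  for j = 0, 1, 2, …                                  // round j
 2     if Err is reachable in at most j steps then return UNSAFE
 3     H ← 2^j;  F_0 ← ⊥;  F_i ← ⊤ for all i ≥ 1
 4     for N = 1, 2, …
 5        while F_N ∧ Err has a model b do Block(b, N)
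 6        if F_{i+1} implies F_i for some 1 ≤ i < N then return F_i

Block(b, i)
 7  G ← ⊤
 8  while Post(F_{i-1}) ∧ G(x') has a model do
 9     B ← conjunction of the atoms of Post(F_{i-1}),
           each negated if it is false in that model
10     run Decompose({b}, B, H) with shared variables x'
11     on outcome (a) with atoms J:  G ← G ∧ J
12     on outcome (b) with model (a, a'):
          if a' satisfies Init then abort round j else Block(a, i−1)
13  add the clause ¬G to F_1, …, F_i
```

**Theorem 3** *Every answer of Algorithm 3 is correct, and the algorithm terminates on every unsafe system. If the system has a quantifier-free safe inductive invariant of height $H^*$, the algorithm returns one of height at most $2\Gamma H^*$, after at most $2^{O(n^2(n+\log H^*))}$ calls to the SMT solver and to Decompose.*

*Proof* *Soundness.* The frames always satisfy

$$F_{i-1}\Rightarrow F_i,\qquad\mathit{Post}(F_{i-1})\Rightarrow F_i(x')\qquad(i\ge1).$$

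Indeed, on line 13 the clause $\neg G(x')$ follows from $\mathit{Post}(F_{i-1})$, and hence from $\mathit{Post}(F_{l-1})$ for all $l\le i$. So a frame returned on line 6 contains the initial states and is inductive. It excludes $\mathit{Err}$ because it implies $F_N$.

*Every round ends.* The system $B$ implies $\mathit{Post}(F_{i-1})$. So in the recursive call on line 12, $a$ satisfies $F_{i-1}$ and is a predecessor of $a'$. In particular $i\ge2$ there, and every call Block$(b,i)$ starts with $b$ satisfying $F_i$.

A *cell* is a maximal set of points that agree on all atoms of height at most $\Gamma H$. An arrangement of $m$ hyperplanes in $\mathbb R^n$ has at most $(2m+1)^n$ faces. Here $m\le(2\Gamma H+1)^{n+1}$, so the number $\nu$ of cells is at most $2^{O(n^2(n+\log H))}$. All frames and all formulas $G$ are unions of cells.

If line 6 does not return, then $F_1,\dots,F_N$ increase strictly. Hence $N$ never exceeds $\nu+2$. The state $b$ always satisfies $G$, so a completed call Block$(b,i)$ removes the cell of $b$ from $F_i$. At most one call per level is left unfinished. There are therefore $O(\nu^2)$ calls of Block.

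Each iteration of line 8 makes such a call, aborts, or executes line 11. In the last case $J$ is inconsistent with $B$, so the $x'$-part of the solver's model leaves $G$, together with its cell. This happens at most $\nu$ times per call. A round thus makes $O(\nu^3)$ calls to the solver and to Decompose.

*Completeness.* On an unsafe system no round can return a frame. So $j$ grows until line 2 succeeds.

Now let $\mathit{Inv}$ be a safe inductive invariant of height $H^*\le H$. We claim that every state passed to Block violates $\mathit{Inv}$. This is true of error states. If it is true of $b$, then on line 12 it is true of $a'$, which agrees with $b$ on all formulas of height at most $H$. So $a'$ is not initial, and its predecessor $a$ violates $\mathit{Inv}$ by inductiveness. This proves the claim and shows that the round is not aborted.

The algorithm therefore returns in a round with $H<2H^*$. Both bounds follow. ∎

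Relative completeness alone could also be obtained by enumerating formulas. Here it comes from the lemmas that IC3 learns against its own proof obligations, and every generalization step runs in time polynomial in its input.

## 8 Limits of the Approach

### 8.1 The Approximation Factor

The shortest vector problem (SVP) asks for a shortest non-zero vector of a lattice given by a basis. Let $\rho$ be a non-decreasing, integer-valued, polynomial-time computable function.

**Theorem 4**

*(a) If Euclidean SVP in rank $r$ can be approximated within $\rho(r)$ in polynomial time, then Theorem 1 holds with the factor $O(n^{3/2}\rho(n+1))$.*

*(b) Suppose that a polynomial-time procedure returns, for every conflict, a quantifier-free interpolant of height at most $\rho(n)\,h(A,B)$. Then SVP for full-rank lattices in $\mathbb Z^r$ can be approximated in polynomial time within $\rho(2r)$ in the maximum norm, and within $\sqrt r\,\rho(2r)$ in the Euclidean norm.*

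*Proof* (a) Lemmas 2 and 3 remain valid for any integer $\gamma_d\le2^{\lceil d/2\rceil}$ for which $\gamma_d$-reduced bases can be computed in polynomial time. It suffices to compute $2\rho(d)$-reduced bases in rank at most $d$.

A rational form $Q$ can be diagonalized over $\mathbb Q$. Rounding the square roots of the diagonal entries to powers of two embeds its norm in rational Euclidean space with distortion at most $2$. Choose $\beta_1,\beta_2,\dots$ in turn, so that $\beta_i^*$ is a primitive $2\rho(d)$-approximate shortest vector of the lattice projected orthogonally to the earlier vectors. After each choice, reduce the Gram–Schmidt coefficients of $\beta_i$.

A vector $y$ as in Eq. (1) has a non-zero projection, so Eq. (1) holds. Applying it to a unit vector outside the span shows that all $\beta_i$ have polynomial length.

(b) Let $C\in\mathbb Z^{r\times r}$ be a lattice basis. Choose an integer $K$ of polynomial length with $\|y\|_\infty\le K\|Cy\|_\infty$ for all $y$. Over the $2r$ variables $(p,q)$, consider

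$$A=(p+KC^Tq=0),\qquad B_j=(p+KC^Tq=e_j),\qquad j=1,\dots,r.$$

The integer linear forms that vanish on the subspace $A$ are exactly the vectors $(y,KCy)$ with $y\in\mathbb Z^r$. Their height is $K\|Cy\|_\infty$. If $Cy^*$ is shortest in the maximum norm and $y_j^*\ne0$, then one sign of the form for $y^*$ gives an interpolant. So $h(A,B_j)\le K\|Cy^*\|_\infty$.

Now take any interpolant for $(A,B_j)$, and consider its atoms whose linear part does not vanish on $A$. At a generic point $a$ of $A$ far enough from the origin, these atoms have the same truth values as at $a+(e_j,0)$, which is a model of $B_j$. Some other atom must distinguish the two points. Its linear part is $(y,KCy)$ with $y_j\ne0$.

Collect these non-zero vectors $Cy$ for all $j$. The shortest has maximum norm at most $\rho(2r)\|Cy^*\|_\infty$. The Euclidean bound follows by comparing norms. ∎

Dinur [12] proved that SVP in the maximum norm is NP-hard to approximate within $r^{c/\log\log r}$ for some $c>0$. Theorem 4 places the factor in Theorem 1 within this well-studied problem. In particular, a factor polynomial in $n$ is achievable in polynomial time if and only if a polynomial factor is achievable for SVP.

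### 8.2 The Boolean Shape

**Theorem 5** *Fix an integer $c\ge1$. Unless P = NP, no polynomial-time interpolation procedure returns a formula of height at most $2^{n^c}$ on every conflict that has an interpolant of height one. This holds even if that interpolant is required to be a disjunction of conjunctions of two atoms.*

*Proof* Let $\psi$ be a 3-CNF with $m$ variables. Put $n=2m$, $M=2^{n^c}$ and $R=2M+1$. The shared variables are $x_1,\dots,x_n$.

The system $A$ has local variables $u_j\in[0,1]$. It requires the values $u_j$ or $1-u_j$ of the literals in each clause to sum to at least $1$. The system $B$ has local variables $w_j$. In addition, for $j=1,\dots,m$,

$$\begin{aligned}A:&\quad x_{2j-1}=R^{2j-1}(3u_j-1),&x_{2j}&=R^{2j}(3u_j-2),\\B:&\quad x_{2j-1}=R^{2j-1}(3w_j-2),&x_{2j}&=R^{2j}(3w_j-1).\end{aligned}$$

The term $Rx_1-x_2$ equals $R^2$ on $A$ and $-R^2$ on $B$. So $(A,B)$ is a conflict of polynomial length.

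Suppose that $\psi$ is unsatisfiable. Every model of $A$ has some $u_j\in[1/3,2/3]$. Otherwise each clause would have a literal of value above $2/3$, and rounding would satisfy $\psi$. Hence $A$ implies

$$\bigvee_j\,(x_{2j-1}\ge0\wedge x_{2j}\le0).$$

On $B$, the inequality $x_{2j-1}\ge0$ forces $x_{2j}>0$. So this formula is an interpolant of height one.

Suppose that $\psi$ is satisfiable, and let $u=w$ be a satisfying 0/1 vector. In the resulting models of $A$ and $B$, each $x_i$ has the same sign and has absolute value in $[R^i,2R^i]$. Take an atom of height at most $M$ whose last non-zero coefficient is that of $x_i$. At both points this term has absolute value at least $R^i$. The other terms, including the constant, contribute at most $2M\sum_{l=0}^{i-1}R^l=R^i-1$. The two points therefore agree on every atom of height at most $M$, and no interpolant of that height exists.

Comparing the height of the returned interpolant with $M$ decides $\psi$. ∎

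### 8.3 The Length of the Path

**Theorem 6** *Fix an integer $c\ge1$. Consider a procedure that returns a conjunctive sequence interpolant for every path, of height at most $2^{n^c}$ whenever a sequence of single atoms of height one exists. It cannot run in polynomial time unless P = NP. Under ETH, it cannot run in time $f(k)L^{o(k)}$ for any computable $f$.*

*Proof* We reduce from the following selection problem. The set $E=\{1,\dots,N\}$ is partitioned into non-empty groups $E_1,\dots,E_\kappa$, and $\mathcal S$ is a family of non-empty subsets of $E$. The task is to choose one element of each group so that every $S\in\mathcal S$ is hit.

Satisfiability is the case where the groups are pairs of opposite literals. Dominating Set with parameter $\kappa$ is the case where the groups are copies of the vertex set. Under ETH, the latter has no algorithm with running time $f(\kappa)N^{o(\kappa)}$ [7].

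*The path.* Put $M=2^{N^{2c}}$ and $R=NM^2+1$. For $a\in E_j$ let $V_a=(E\setminus E_j)\cup\{a\}$. The $k=2\kappa+1$ cuts are $x^0,p^1,x^1,\dots,p^\kappa,x^\kappa$. Here $x^j\in\mathbb R^E$, and $p^j$ has a variable $p^j_{a,l}$ for each $a\in E_j$ and $l\in V_a$. Thus $n\le N^2$. The successive systems are

$$x^0\ge\sum_{S\in\mathcal S}y_S(N\mathbf 1_S-\mathbf 1),\qquad p^j_{a,l}\ge x^{j-1}_l,\qquad x^j_l\ge R^ap^j_{a,l},\qquad x^\kappa=-\mathbf 1,$$

with local variables $y_S\ge0$. The middle two systems are repeated for $j=1,\dots,\kappa$.

The coordinates of $x^0$ have a non-negative sum. So one of them is non-negative, and it remains so in every $x^j$. The sequence is therefore inconsistent. Its length is polynomial.

*A solution gives height one.* Let $Y=\{a_1,\dots,a_\kappa\}$ be a solution, with $a_j\in E_j$. Then $N|S\cap Y|\ge|Y|$ for all $S$, and $Y\subseteq V_{a_j}$ for all $j$. Hence the atoms $\sum_{l\in Y}x^j_l\ge0$ and $\sum_{l\in Y}p^j_{a_j,l}\ge0$ form a sequence interpolant.

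*Height at most $M$ gives a solution.* Take a conjunctive sequence of height at most $M$. All systems but the last are homogeneous and non-strict, so every atom of the sequence holds at the origin. Delete all constant terms and make all atoms non-strict. Each new formula implies the old one. Scaling models by arbitrarily large factors shows that the implications along the path are preserved. So we may assume that all atoms are homogeneous and non-strict, and we identify them with their coefficient vectors.

Call a subset of $E$ *$j$-good* if it hits every $S\in\mathcal S$ and has at most one element in each of $E_1,\dots,E_j$. We claim that every non-zero atom $v$ at cut $x^j$ is non-negative and has a $j$-good set in its support.

For $j=0$, validity gives $v\ge0$ and $N\sum_{l\in S}v_l\ge\sum_lv_l>0$ for every $S$. So the support itself is $0$-good.

Let $j\ge1$. By Farkas' lemma, an atom $u$ at cut $p^j$ is non-negative, and the vector $(\sum_au_{a,l})_{l\in E}$ is a non-negative combination of atoms at cut $x^{j-1}$. So if $u\ne0$, the set

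$$Z(u)=\{l:u_{a,l}>0\text{ for some }a\}$$

contains a $(j-1)$-good set.

By Farkas' lemma again, a non-zero atom $v$ at cut $x^j$ has the form

$$v_l=\sum_i\lambda_i\sum_{a:\,l\in V_a}R^{-a}u^i_{a,l},$$

where $a$ ranges over $E_j$, all $\lambda_i>0$, and the $u^i$ are non-zero atoms at cut $p^j$. Thus $v\ge0$, and its support contains each $Z(u^i)$.

Let $a(i)$ be the least $a$ for which some $u^i_{a,l}$ is non-zero. Choose $i^*$ that maximizes $a(i)$, and put $a^*=a(i^*)$. Since the $u^i$ are integral,

$$NM\ge\sum_lv_l\ge R^{-a^*}\sum_i\lambda_i.$$

An element $a\in E_j$ belongs to $V_{a'}$, for $a'\in E_j$, only if $a'=a$. For $a>a^*$ this gives

$$v_a=R^{-a}\sum_i\lambda_iu^i_{a,a}\le\frac{NM^2}{R}<1.$$

So $v_a=0$, and $a\notin Z(u^{i^*})$. For $a<a^*$ we have $a\notin Z(u^{i^*})$ by the definition of $a^*$. The $(j-1)$-good set inside $Z(u^{i^*})$ is therefore $j$-good, which proves the claim.

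The last formula of the sequence excludes $-\mathbf 1$, so it has a non-zero atom. Hence a $\kappa$-good set exists, and it extends to a solution. Comparing the height of the returned sequence with $M$ thus decides the selection problem. ∎

## 9 Conclusion

We have shown that a conflict of linear inequalities can be decomposed in polynomial time with coefficients at most $n/2+O(\log n)$ bits longer than those of the best conjunctive interpolant. When the procedure finds no interpolant under a given bound, it returns a model that explains why. Using these models as proof obligations makes IC3 complete relative to quantifier-free linear invariants. The lower bounds show that a better factor requires better lattice algorithms, and that the extensions to disjunctive normal forms and to conjunctive sequences on long paths are NP-hard.

These results are theoretical, and we have not implemented the algorithms. The procedure solves many linear programs where the method of [4] reuses one Simplex refutation. A natural next step is to call it only when a cheap interpolant exceeds the current height bound, and to evaluate that combination inside a model checker.
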